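\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\osc}{osc}

\title{A Single Transport Plan Determines Both a Symmetric Cost\\ and the Bregman Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inverse optimal transport when the regularizer is unknown as well as the cost. For unrestricted costs the two cannot be separated. We prove that for symmetric costs they can. In dimension at least two, under a weak twist condition, a single positive plan that is nowhere locally symmetric determines the cost and the regularizer up to a common scale. Neither is assumed to lie in a parametric family, and a version of the result holds for sparse plans. For generic smooth plans we show that the joint recovery is Lipschitz stable, uniformly over all competing regularizers. On the computational side, we show that the rank order of the entries of the plan at $n$ random sites determines the entire cost matrix, through one linear program, with maximum error $O(n^{-2+\varepsilon})$. The exponent $2$ does not depend on the dimension and is optimal.
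\end{abstract}

\section{Introduction}

Optimal transport (OT) describes a flow between two distributions as the cheapest way of moving one onto the other. Given marginals $\mu,\nu\in\R^n_+$, a cost matrix $C$ and a strictly convex function $\phi$, the \emph{Bregman-regularized} problem \cite{dessein} is
\begin{equation}\label{eq:ot}
\min\Big\{\sum_{i,j}\big(C_{ij}X_{ij}+\phi(X_{ij})\big):\ X\ge0,\ X\mathbf 1=\mu,\ X^\top\mathbf 1=\nu\Big\},
\end{equation}
where the regularization weight is absorbed into $\phi$. We say that $(C,\phi)$ \emph{generates} the minimizer. \emph{Inverse optimal transport} (IOT) seeks the cost behind an observed plan, such as a table of migration or trade flows.

Early formulations of IOT are due to \cite{li,stuart}. For the entropic regularizer, \cite{ma} gave a convex formulation, \cite{chiu} described all costs that generate a given plan, and \cite{baolisun} treated several plans with a common cost. Without regularization, \cite{peyre} showed that one plan determines a bilinear cost up to scale under a spanning condition. Our starting point is the work of Bao, Li and Yang \cite{bao} on general regularizers. They showed that a symmetric cost with zero diagonal is recovered from a positive plan by
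\begin{equation}\label{eq:G}
C=G(\phi'(X)),\qquad G(Q)_{ij}:=\tfrac12\,(Q_{ii}+Q_{jj}-Q_{ij}-Q_{ji}),
\end{equation}
and deduced the stability bound $\|C-\tilde C\|_\infty\le2\|\phi'(X)-\phi'(\tilde X)\|_\infty$.

All of these results take the regularizer as known. In the inverse problem, however, $\phi$ is part of the mechanism that produced the data, and the cost \eqref{eq:G} changes with it. The available evidence suggests that this ambiguity is intrinsic. Nicaise, Bermudez and Perlaza \cite[Theorem 3]{nicaise} proved that a change of the regularizing divergence can be compensated exactly by a change of the cost. In matching models, dropping parametric assumptions on the unobserved heterogeneity leads to partial identification \cite{gualdani}.

We show that symmetry of the cost removes the ambiguity. A plan with given marginals has $(n-1)^2$ degrees of freedom, and a symmetric cost with zero diagonal accounts for only $n(n-1)/2$ of them. The remaining ones turn out to encode the regularizer. We prove the following.
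\begin{itemize}
\item[1.] \textbf{Joint Uniqueness from One Plan:} On a convex domain of dimension $d\ge2$, one plan that is nowhere locally symmetric determines both the cost and the regularizer (Theorem~\ref{thm:unique}). The costs need not be differentiable, and sparse plans are allowed. For positive analytic plans, uniqueness holds if and only if $\mu\ne\nu$. The theorem is false for $d=1$.
\item[2.] \textbf{Lipschitz Stability with an Unknown Regularizer:} Near a generic plan, the stability bound of \cite{bao} remains true, up to scale and with a larger constant, when the second plan is generated by an arbitrary different regularizer (Corollary~\ref{cor:stab}).
\item[3.] \textbf{The Optimal Exponent for Finite Plans:} The $n\times n$ plan at $n$ random sites determines every entry of $C$ and of $\phi'(X)$, after normalization, to accuracy $n^{-2+\varepsilon}$ (Theorem~\ref{thm:rate}). An error of order $n^{-2}$ is unavoidable (Proposition~\ref{prop:lower}).
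\item[4.] \textbf{Recovery by Linear Programming:} A linear program with $O(n^2)$ variables and constraints attains this rate. It uses only comparisons between entries and tolerates entrywise noise (Proposition~\ref{prop:lp}).
\end{itemize}

The model has relatives outside OT. Writing a table as a monotone function of a symmetric term plus row and column effects goes back to Holman \cite{holman}. With a known link, it is closely related to the generalized quasi-symmetry models of \cite{kateri}. Gao \cite{gao} identifies an unknown link in network formation by varying individual effects while the covariates stay fixed. That variation is not available here, because the dual potentials are functions of the site. Ordinal embedding \cite{arias,ellenberg,legouic} also extracts numerical information from ranks, but it uses Euclidean or geodesic structure, whereas our competing costs range over all symmetric matrices with zero diagonal. To our knowledge, the results above do not follow from any of these works.

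Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:forward} describes the plans that symmetric costs generate. Section~\ref{sec:well} contains the uniqueness and stability results. Section~\ref{sec:opt} gives the linear program and proves the rate. Section~\ref{sec:concl} lists open questions.

\section{Notations and Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ be a compact convex set of unit volume, with $d\ge2$ unless stated otherwise. Open subsets of $\Omega$ and $\Omega^2$ are understood in the relative topology. We write $(u\oplus v)(x,y)=u(x)+v(y)$, $F^\top(x,y)=F(y,x)$ and $\osc F=\max F-\min F$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute entry. The map $G$ in \eqref{eq:G} acts on functions on $\Omega^2$ by the same formula. It is linear, annihilates constants, and satisfies $\|G(Q)\|_\infty\le2\|Q\|_\infty$. Set
\[
\mathcal S:=\{c\in C(\Omega^2):\ c=c^\top,\ c(x,x)=0\text{ for all }x\},
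\]
and let $\mathcal S_n$ be the space of symmetric $n\times n$ matrices with zero diagonal.

A \emph{regularizer} is a convex function $\phi:[0,\infty)\to(-\infty,\infty]$ that is strictly convex and $C^1$ on an interval $(0,\beta)$, where $\beta\le\infty$. This includes the Boltzmann--Shannon, Burg and Fermi--Dirac entropies and the quadratic function. A \emph{plan} is a continuous function $p:\Omega^2\to[0,\beta)$, with marginals denoted by $\mu$ and $\nu$. Total mass plays no role, so we do not normalize it. The pair $(c,\phi)$ \emph{generates} $p$ if $p$ minimizes $\iint(cq+\phi(q))$, with finite value, among all densities $q\ge0$ with the same marginals.

The plan does not change if $(c,\phi)$ is multiplied by $\lambda>0$ or if an affine function is added to $\phi$. It also cannot determine $\phi$ outside the range of $p$. Uniqueness is always meant up to these ambiguities.

A \emph{continuum} is a compact connected set with more than one point. We use three standard facts.
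\begin{itemize}
\item[(F1)] A relatively closed set that disconnects an open ball of $\R^d$, $d\ge2$, contains a continuum \cite[Section II.4 and Theorem IV.4]{hw}.
\item[(F2)] A set of $\sigma$-finite Hausdorff measure $\mathcal H^{d-1}$ meets almost every line of a given direction in a countable set \cite[Theorem 7.7]{mattila}.
\item[(F3)] Let $Z_1,\dots,Z_s$ be independent copies of a random matrix $Z$ with at most $n^3$ rows and columns. Suppose $\|Z\|\le\Lambda$ and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le\Sigma$ in operator norm. Then, with probability at least $1-n^{-10}$,
\[
\Big\|\frac1s\sum_jZ_j-\E Z\Big\|=O\Big(\sqrt{\Sigma\log n/s}+\Lambda\log n/s\Big),
\]
with an absolute implied constant. This is the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}.
\end{itemize}

\section{Bregman Regularized Optimal Transport with Symmetric Costs}\label{sec:forward}

We need the following form of the usual optimality conditions. A proof is included in the Appendix.

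\begin{lem}[Optimality Conditions]\label{lem:kkt}
Let $c$ be continuous, and let $p$ be a plan with $p(x,x)>0$ for all $x$.
\begin{enumerate}
\item[(a)] If $(c,\phi)$ generates $p$, then $\phi'(p)=u\oplus v-c$ on $\{p>0\}$ for some continuous $u,v$.
\item[(b)] If $p>0$ and this identity holds, then $(c,\phi)$ generates $p$.
\end{enumerate}
The same statements hold for the discrete problem \eqref{eq:ot}.
\end{lem}

This settles the question of existence for a given regularizer.

\begin{prop}\label{prop:range}
Let $X$ be a matrix with entries in $(0,\beta)$. Then $(C,\phi)$ generates $X$ for some $C\in\mathcal S_n$ if and only if there is $a\in\R^n$ with
\begin{equation}\label{eq:cycle}
\phi'(X_{ij})-\phi'(X_{ji})=a_i-a_j\qquad\text{for all }i,j.
\end{equation}
In that case $C=G(\phi'(X))$. The analogous statement holds for positive plans on $\Omega^2$.
\end{prop}
\begin{proof}
Put $Q=\phi'(X)$. If $Q=u\oplus v-C$ with $C\in\mathcal S_n$, then \eqref{eq:cycle} holds with $a=u-v$, and $G(Q)=C$. Conversely, \eqref{eq:cycle} gives $Q=u\oplus v-G(Q)$ with $u_i=(Q_{ii}+a_i)/2$ and $v_i=(Q_{ii}-a_i)/2$. Now apply Lemma~\ref{lem:kkt}.
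\end{proof}

\begin{rmk}
Condition \eqref{eq:cycle} is missing from \cite[Proposition 3]{bao}, where the range of the nonnegative costs in $\mathcal S_n$ is described by $G(\phi'(X))\ge0$ alone. For $n\ge3$ it is not automatic. The circulant matrix with first row $(4,2,1)/21$ satisfies $G(\phi'(X))\ge0$, but summing \eqref{eq:cycle} around the cycle $1,2,3$ would give $\phi'(2/21)=\phi'(1/21)$. The injectivity and stability results of \cite{bao} remain valid on the corrected range. Since \eqref{eq:cycle} involves $\phi$ and not $C$, it can be read as an equation for the regularizer, and this is how we use it.
\end{rmk}

\section{Well-Posedness of Inverse OT with an Unknown Regularizer}\label{sec:well}

Fix a plan $p$ generated by $(c,\phi)$. All assumptions below concern this true pair. A competing pair $(\tilde c,\tilde\phi)$ consists of any $\tilde c\in\mathcal S$ and any regularizer.

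\begin{asmp}\label{as:1}\
\begin{itemize}
\item[(A1)] $c\in\mathcal S$, and $c(x,y)>0$ for $x\ne y$.
\item[(A2)] For $x\ne x'$, every level set of $c(x,\cdot)-c(x',\cdot)$ has $\sigma$-finite $\mathcal H^{d-1}$ measure.
\item[(A3)] $p(x,x)>0$ for all $x$, and there is no nonempty open $U\subset\Omega$ with $p=p^\top$ on $U\times U$.
\end{itemize}
\end{asmp}

Condition (A2) holds for every symmetric $C^1$ cost that is \emph{twisted}, meaning that $y\mapsto\nabla_xc(x,y)$ is injective for each $x$. Indeed, the level sets are then $C^1$ hypersurfaces in the interior of $\Omega$. It also holds for $c=F(|x-y|)$ with $F$ continuous and strictly increasing. In that case the level sets of $F(r)-F(r')$ are monotone, hence rectifiable, curves, and $y\mapsto(|x-y|,|x'-y|)$ is a submersion off a line.

\subsection{Case 1: The Plan is Observed on the Whole Domain}

Let $D$ be the connected component of $\{p>0\}\cap\{p^\top>0\}$ that contains the diagonal. For a positive plan, $D=\Omega^2$.

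\begin{thm}\label{thm:unique}
Let Assumption~\ref{as:1} hold, and suppose that $(\tilde c,\tilde\phi)$ also generates $p$. Then there are $\lambda>0$ and $\kappa\in\R$ such that
\[
\tilde c=\lambda c\ \text{ on }D,\qquad\tilde\phi'=\lambda\phi'+\kappa\ \text{ on }p(D).
\]
\end{thm}

The theorem reduces to a functional equation. In dimension at least two, a point can move along a level set of $u-v$. This changes the two values $\phi'(p(x,y))$ and $\phi'(p(y,x))$ while keeping their difference fixed, and it leads to an equation of Cauchy--Pexider type \cite{aczel}.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $c$ satisfy (A1) and (A2). Let $P=u\oplus v-c$, where $u,v$ are continuous and $a:=u-v$ is constant on no nonempty open set. Let $D\subset\Omega^2$ be open, connected and symmetric, and let it contain the diagonal. If continuous functions $h:P(D)\to\R$ and $b:\Omega\to\R$ satisfy
\begin{equation}\label{eq:fe}
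h(P(x,y))-h(P(y,x))=b(x)-b(y)\qquad\text{on }D,
\end{equation}
then $h$ is affine.
\end{lem}

\begin{proof}
All balls in this proof are open and lie in the interior of $\Omega$. Note that
\begin{equation}\label{eq:skew}
P(y,x)=P(x,y)+a(y)-a(x).
\end{equation}

\emph{Level continua:} Let $U$ be a ball and let $s$ be an interior point of the interval $a(U)$. The closures in $U$ of $U\cap\{a>s\}$ and $U\cap\{a<s\}$ cover $U$, since $\{a=s\}$ has empty interior. Their intersection therefore disconnects $U$. By (F1) it contains a continuum $\Gamma$. On $\Gamma$ we have $a=s$, and $a$ takes values on both sides of $s$ near every point of $\Gamma$.

\emph{The function $b$ is affine in $a$:} Let $U$ be a ball with $U\times U\subset D$. If $x,y\in U$ and $a(x)=a(y)$, then \eqref{eq:skew} and \eqref{eq:fe} give $b(x)=b(y)$. Hence $b=A\circ a$ on $U$ for some function $A$.

Take $s$ and $\Gamma\subset U$ as above, and distinct $x_0,x_1\in\Gamma$. Since
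\[
P(x_0,x_0)-P(x_1,x_0)+P(x_1,x_1)-P(x_0,x_1)=2c(x_0,x_1)>0,
\]
there is $y_0\in\{x_0,x_1\}$ for which the interval $P(\Gamma,y_0)$ is nondegenerate. Choose a nondegenerate compact interval $J$ in its interior. By continuity, $J\subset P(\Gamma,y)$ for all $y$ in a ball $V\subset U$ centered at $y_0$. Moreover, $a(V)$ contains an interval $(s-t_0,s+t_0)$.

Given $z\in J$ and $|t|<t_0$, choose $y\in V$ with $a(y)=s+t$, and then $x\in\Gamma$ with $P(x,y)=z$. Equation \eqref{eq:fe} becomes
\begin{equation}\label{eq:pex}
h(z+t)-h(z)=A(s+t)-A(s).
\end{equation}
Comparing \eqref{eq:pex} at $z$ and at $z-t$ gives $h(z+t)+h(z-t)=2h(z)$ whenever $z,z-t\in J$ and $|t|<t_0$. Thus the continuous function $h$ is affine on $J$. By \eqref{eq:pex} again, $A$ is affine near $s$.

Since $s$ was arbitrary, $A$ is affine on the interior of $a(U)$, say with slope $\lambda_U$. The preimage of this interior is dense in $U$, so $b-\lambda_Ua$ is constant on $U$. Overlapping balls have the same slope, because $a$ is not constant on the overlap. Hence $b-\lambda a$ is constant on $\Omega$ for a single $\lambda$.

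\emph{The function $h$ is affine:} Put $k(z)=h(z)-\lambda z$ and $\Theta=k\circ P$. By the previous step, $\Theta=\Theta^\top$ on $D$. Let $\mathcal Z$ be the set of values that $k$ takes on nondegenerate intervals on which it is constant. This set is countable.

Let $U,V$ be balls with $U\times V\subset D$. Take a continuum $\Gamma\subset U$ on which $a$ equals a constant $s$, and distinct $x_0,x_1\in\Gamma$. By (A2), the set
\[
N=\{y\in V:\ P(x_0,y)=P(x_1,y)\}
\]
has $\sigma$-finite $\mathcal H^{d-1}$ measure. Let $y\in V\setminus N$, and let $z$ be interior to the nondegenerate interval $P(\Gamma,y)$. For all $y'$ in a small ball around $y$ we have $z\in P(\Gamma,y')$. Symmetry of $\Theta$ and \eqref{eq:skew} then give
\[
k(z)=k\big(z+a(y')-s\big).
\]
The values $a(y')$ fill a nondegenerate interval, so $k(z)\in\mathcal Z$. A continuous function on an interval with countably many values is constant. Hence $k$ is constant on $P(\Gamma,y)$, and $\Theta(x_0,y)\in\mathcal Z$ for every $y\in V\setminus N$.

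By (F2), $\Theta(x_0,\cdot)$ takes countably many values on almost every axis-parallel chord of $V$. It is therefore constant on these chords, and by continuity it is constant on $V$. Every ball contains a level continuum, so the possible points $x_0$ are dense in $U$. Thus $\Theta$ does not depend on $y$ in $U\times V$. The same argument on $V\times U$ shows that it does not depend on $x$.

Every point of $D$ has a convex product neighborhood in $D$. The function $\Theta$ is locally constant on the interior of this neighborhood, which is connected and dense in it. So $\Theta$ is locally constant on $D$, hence constant, and $k$ is constant on $P(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Lemma~\ref{lem:kkt}, on $D$ we have $\phi'(p)=u\oplus v-c$ and $\tilde\phi'(p)=\tilde u\oplus\tilde v-\tilde c$. By (A3), $u-v$ is constant on no nonempty open set. Lemma~\ref{lem:rigid} applies to $h=\tilde\phi'\circ(\phi')^{-1}$ and $b=\tilde u-\tilde v$. It gives $\tilde\phi'(p)=\lambda\phi'(p)+\kappa$ on $D$. Since $h$ is strictly increasing on a nondegenerate interval, $\lambda>0$. Applying $G$ gives $\tilde c=\lambda c$ on $D$.
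\end{proof}

\begin{coro}\label{cor:iff}
Let (A1) and (A2) hold. Let $p$ be positive, and real analytic in the interior of $\Omega^2$. Then $p$ determines $(c,\phi)$ in the sense of Theorem~\ref{thm:unique} if and only if $\mu\ne\nu$.
\end{coro}
\begin{proof}
If (A3) fails, then $p=p^\top$ everywhere by analyticity, so $\mu=\nu$. Conversely, if $\mu=\nu$, then $p^\top$ is also a minimizer, and $p=p^\top$ by strict convexity. By Proposition~\ref{prop:range}, $(G(\tilde\phi'(p)),\tilde\phi)$ then generates $p$ for every $\tilde\phi$. The range of $p$ is a nondegenerate interval because $c\ne0$, so uniqueness fails.
\end{proof}

Where a plan vanishes, the cost can be raised without changing the plan \cite[Proposition 5]{bao}. Some structure is therefore needed to recover the whole cost from a sparse plan, and the following is enough.

\begin{coro}
In Theorem~\ref{thm:unique}, suppose that $c$ and $\tilde c$ are both real analytic, or that both are $r$-th powers of length metrics for the same $r>0$. Then $\tilde c=\lambda c$ on all of $\Omega^2$, however thin the support of $p$ is.
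\end{coro}
\begin{proof}
The set $D$ is a neighborhood of the diagonal. An analytic function is determined by its values there. So are the lengths of curves in a continuous metric, and these determine a length metric.
\end{proof}

Neither the condition $d\ge2$ nor (A2) can be removed.

\begin{exm}
Let $\Omega=[0,1]$ and $p=\exp(3r-r^2)$ with $r=x-y$. This is an entropic plan for the quadratic cost, and Assumption~\ref{as:1} holds. Let $F$ be any even Lipschitz function with $F(0)=0$, and let $L>\operatorname{Lip}F$. The formula
\[
\tilde\phi'\big(e^{3r-r^2}\big)=Lr-F(r),\qquad|r|\le1,
\]
defines a continuous, strictly increasing function. By Lemma~\ref{lem:kkt}, $(F(x-y),\tilde\phi)$ generates the same plan.
\end{exm}

\begin{exm}
Let $\Omega=[0,1]^2$, $c=\min(|x-y|,\frac1{10})$ and $p=\exp(x_1-y_1-c)$. Conditions (A1) and (A3) hold. The function $h(z)=z-\frac12(|z+\frac1{10}|-\frac15)_+^2$ is strictly increasing on the range of $\log p$, and
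\[
h(\log p)=x_1-y_1-\tilde c,\qquad\tilde c=c+\tfrac12\big(|x_1-y_1|-\tfrac15\big)_+^2 .
\]
So $\tilde c$ generates $p$ with $\tilde\phi'=h\circ\log$, although it is not a multiple of $c$.
\end{exm}

\subsection{Case 2: The Plan is Observed at \texorpdfstring{$n$}{n} Random Sites}

From now on $p>0$. Write
\[
P=\phi'(p)=u\oplus v-c,\qquad I=P(\Omega^2)=[z_-,z_+],\qquad I^\circ=(z_-,z_+).
\]
Call a pair $(x,y)$ with $x\ne y$ \emph{regular} if $\nabla_xP$, $\nabla_yP$, $\nabla_xP^\top$ and $\nabla_yP^\top$ are all nonzero there. Call it \emph{transversal} if, in addition, it is interior to $\Omega^2$ and the vectors $\nabla P,\nabla P^\top\in\R^{2d}$ are linearly independent there.

\begin{asmp}\label{as:2}
The plan is positive, $P\in C^1(\Omega^2)$, and:
\begin{itemize}
\item[(B1)] Transversal pairs are dense in $\Omega^2$, and $P$ takes every value in $I^\circ$ at a transversal pair.
\item[(B2)] Every $x\in\Omega$ belongs to a regular pair.
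\item[(B3)] For every $(x,y)\in\Omega^2$, at least one of $P(x,y)$ and $P(y,x)$ lies in $I^\circ$.
\end{itemize}
\end{asmp}

Note that (B1) implies (A3). The next result shows that, for costs such as $|x-y|^2$, Assumption~\ref{as:2} holds after an arbitrarily small change of the potentials, and hence of the marginals.

\begin{prop}\label{prop:generic}
Let $\partial\Omega$, $u$, $v$ and $c$ be $C^\infty$, with $c\in\mathcal S$ twisted. For almost every pair $(q_1,q_2)$ of polynomials of degree at most two, $P=(u+q_1)\oplus(v+q_2)-c$ satisfies (B1)--(B3).
\end{prop}
\begin{proof}
The gradients of a quadratic polynomial at two distinct points can be prescribed freely. Hence, for $x\ne y$, the map from $(q_1,q_2)$ to the four partial gradients at $(x,y)$ is affine and onto $\R^{4d}$.

\emph{(B1):} The quadruples of gradients that violate transversality form finitely many manifolds of codimension at least $\min(d,2d-1)\ge2$. By the parametric transversality theorem \cite[Chapter 2]{gp}, for almost every $(q_1,q_2)$ their preimages in the interior of $\Omega^2$, off the diagonal, have the same codimensions. The diagonal has codimension $d\ge2$. So the transversal pairs form a dense connected set. Its image under $P$ is an interval that is dense in $I$, and it therefore contains $I^\circ$.

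\emph{(B2):} If $x$ belongs to no regular pair, then one of the four gradients vanishes for all $y$ in an open set. By the twist condition, it is not a gradient in $x$. So for one of $w=u+q_1$ and $w=v+q_2$, and for two distinct rational points $y_1,y_2$, we have $\nabla w(y_m)=\nabla_yc(x,y_m)$ for $m=1,2$. As $x$ varies, the right-hand sides sweep out a null subset of $\R^{2d}$. This excludes a null set of $(q_1,q_2)$.

\emph{(B3):} Let $x\ne y$ range over two strata, each being $\partial\Omega$ or the interior, of dimensions $d_1,d_2\ge1$. If $P$ and $P^\top$ both take extreme values at $(x,y)$, the tangential parts of all four gradients vanish. These are $2(d_1+d_2)$ independent affine conditions on $(q_1,q_2)$, while $(x,y)$ supplies only $d_1+d_2$ parameters. The exceptional polynomials thus lie in a smooth image of a manifold of lower dimension, which is a null set. For $x=y$ there are $2d_1$ conditions and $d_1$ parameters, with the same conclusion.
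\end{proof}

Let $x_1,\dots,x_n$ be independent and uniform in $\Omega$, and set
\[
X_{ij}=p(x_i,x_j),\qquad C_{ij}=c(x_i,x_j),\qquad P_{ij}=P(x_i,x_j).
\]
We also write $P$ for the matrix $(P_{ij})$. By Lemma~\ref{lem:kkt}, $X$ solves \eqref{eq:ot} for $(C,\phi)$ and its own marginals. The sites and the dimension are not observed.

For $\delta\ge0$, call a matrix $Q$ \emph{$\delta$-consistent} if $Q=\tilde u\oplus\tilde v-\tilde C$ for some $\tilde u,\tilde v\in\R^n$ and $\tilde C\in\mathcal S_n$, and
\[
P_{ij}>P_{i'j'}+\delta\quad\Longrightarrow\quad Q_{ij}\ge Q_{i'j'}.
\]
Then $\tilde C=G(Q)$. In particular, if any pair $(\tilde C,\tilde\phi)$ with $\tilde C\in\mathcal S_n$ generates $X$, then $\tilde\phi'(X)$ is $0$-consistent.

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\varepsilon\in(0,\frac12)$. There are $K\ge1$ and $n_0$, depending only on $P$ and $\varepsilon$, such that for $n\ge n_0$ the following holds on an event $\mathcal E_n$ of probability at least $1-1/n$. For every $\delta\ge0$ with $\delta_n:=\delta+n^{-2+\varepsilon}\le1/K$ and every $\delta$-consistent $Q$, there are $\lambda\ge0$ and $\kappa\in\R$ such that
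\begin{equation}\label{eq:rate}
\|Q-\lambda P-\kappa\|_\infty\le K\lambda\delta_n,\qquad\|G(Q)-\lambda C\|_\infty\le2K\lambda\delta_n .
\end{equation}
Moreover, along any sequence of samples from $\mathcal E_n$ with $n\to\infty$, the empirical measures of the sites converge weakly to the uniform measure.
\end{thm}

The proof is given in Section~\ref{sec:proof}. Letting $n\to\infty$ yields stability in the continuum.

\begin{coro}\label{cor:stab}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $K,\Delta_0>0$, depending only on $P$, with the following property. Let $(\tilde c,\tilde\phi)$ generate a plan $\tilde p$ with values in $(0,\beta)$, and suppose that $\Delta:=\|\phi'(p)-\phi'(\tilde p)\|_\infty\le\Delta_0$. Then, after rescaling $(\tilde c,\tilde\phi)$ and adding a constant to $\tilde\phi'$,
\[
\|c-\tilde c\|_\infty\le4K\Delta,\qquad|\phi'-\tilde\phi'|\le(2K+1)\Delta\ \text{ on the range of }\tilde p .
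\]
\end{coro}
\begin{proof}
Take $K$ from Theorem~\ref{thm:rate} with $\varepsilon=\frac14$, and choose $\Delta_0$ with $8K\Delta_0<\min(1,\osc P)$. The restriction of $Q=\tilde\phi'(\tilde p)$ to any sample is $2\Delta$-consistent. Choose a sample in each $\mathcal E_n$, and let $\lambda_n,\kappa_n$ be given by \eqref{eq:rate}. They are bounded, because the samples become dense and $8K\Delta<\osc P$. A limit point satisfies $\|Q-\lambda P-\kappa\|_\infty\le2K\lambda\Delta$ on $\Omega^2$. Since $2\Delta<\osc P$, the function $Q$ is not constant, so $\lambda>0$. Divide by $\lambda$. Applying $G$ gives the first bound, and the triangle inequality gives the second.
\end{proof}

The exponent $2$ in Theorem~\ref{thm:rate} cannot be improved for any plan that satisfies its assumptions.

\begin{prop}\label{prop:lower}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\alpha\in(0,1)$. There is $\tau>0$ such that, for large $n$ and with probability at least $1-\alpha$, the matrix $X$ is also generated by a pair $(\tilde C,\tilde\phi)$ with $\tilde C\in\mathcal S_n$, $\tilde C\ge0$ and
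\[
\tau n^{-2}\le\min_\lambda\|\tilde C-\lambda C\|_\infty\le\|\tilde C-C\|_\infty\le3\tau n^{-2}.
\]
\end{prop}
\begin{proof}
Take a small convex product neighborhood $U\times V$ of a regular pair, with $U\cap V=\emptyset$, on which $\sup c\le2\inf c$. If one variable is fixed and the other is uniform, then $P$ and $P^\top$ have densities bounded by some $M$. Condition on which sites fall in $U$ and in $V$. With probability tending to one, we may relabel so that $x_1,x_3\in U$ and $x_2\in V$.

Every entry other than $P_{12}$ and $P_{21}$ omits at least one of $x_1,x_2$. Hence, with $t=\alpha/(16Mn^2)$, the probability that some such entry lies within $2t$ of $P_{12}$ or $P_{21}$ is at most $8Mtn^2=\alpha/2$. Otherwise, adding $t$ to both $P_{12}$ and $P_{21}$ gives a matrix $Q$ with the same ordering as $P$, ties included. By piecewise linear interpolation, $Q=\tilde\phi'(X)$ for some regularizer $\tilde\phi$.

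By Proposition~\ref{prop:range}, $(\tilde C,\tilde\phi)$ generates $X$, where $\tilde C$ is obtained from $C$ by subtracting $t$ from $C_{12}$ and $C_{21}$. If $e=\|\tilde C-\lambda C\|_\infty$, then $|1-\lambda|C_{32}\le e$, and so $t\le e+|1-\lambda|C_{12}\le3e$. Take $\tau=\alpha/(48M)$.
\end{proof}

\section{Joint Recovery as an Optimization Problem}\label{sec:opt}

We first turn Theorem~\ref{thm:rate} into a recovery method and then prove the theorem.

\subsection{Linear Programming Formulation}

Suppose we observe $\hat X$ with $\|\hat X-X\|_\infty\le\sigma$. We look for $\hat C\in\mathcal S_n$ and $\hat u,\hat v\in\R^n$ such that, with $\hat Q=\hat u\oplus\hat v-\hat C$,
\begin{equation}\label{eq:lp}
\frac1{n^2}\sum_{i,j}\hat C_{ij}=1,\qquad\hat Q_{ij}\ge\hat Q_{i'j'}\ \text{ whenever }\hat X_{ij}>\hat X_{i'j'}+2\sigma .
\end{equation}
This linear feasibility problem can be written with $O(n^2)$ constraints. List the entries of $\hat Q$ as $\hat Q_{(1)},\dots,\hat Q_{(n^2)}$, in increasing order of $\hat X$. Introduce variables $m_1\le\dots\le m_{n^2}$, and require $m_{l(r)}\le\hat Q_{(r)}\le m_r$. Here $l(r)$ is the number of entries of $\hat X$ below $\hat X_{(r)}-2\sigma$, and the lower bound is omitted if $l(r)=0$.

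\begin{prop}\label{prop:lp}
In the setting of Theorem~\ref{thm:rate}, let $\bar C$ be the mean entry of $C$, and let $\omega$ be the modulus of continuity of $\phi'$ on the range of $p$. Problem \eqref{eq:lp} is feasible. On $\mathcal E_n$, for $n$ large and $\sigma$ small, every solution satisfies
\[
\|\hat C-C/\bar C\|_\infty+\min_\kappa\|\hat Q-\phi'(X)/\bar C-\kappa\|_\infty\le K'\big(\omega(4\sigma)+n^{-2+\varepsilon}\big),
\]
where $K'$ depends only on $P$ and $\varepsilon$.
\end{prop}
\begin{proof}
The choice $\hat Q=P/\bar C$ is feasible. If $P_{ij}>P_{i'j'}+\omega(4\sigma)$, then $X_{ij}>X_{i'j'}+4\sigma$, and so $\hat X_{ij}>\hat X_{i'j'}+2\sigma$. Thus every feasible $\hat Q$ is $\omega(4\sigma)$-consistent, and \eqref{eq:rate} applies. Averaging its second bound gives $|1-\lambda\bar C|\le2K\lambda\delta_n$. On $\mathcal E_n$ we have $\bar C\to\iint c>0$, so $\lambda=1/\bar C+O(\delta_n)$. Substituting this into \eqref{eq:rate} proves the claim.
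\end{proof}

Thus $\hat C$ estimates the cost, and the points $(\hat X_{ij},\hat Q_{ij})$ estimate the graph of $\phi'$.

\subsection{Convergence Analysis}\label{sec:proof}

We prove Theorem~\ref{thm:rate} by contradiction. A rescaled sequence of counterexamples converges in measure to a solution of \eqref{eq:fe}, which is affine by Lemma~\ref{lem:rigid}. We then upgrade this to uniform convergence by repeatedly using accurate entries to control inaccurate ones. This last step is in the spirit of self-correction \cite{blr} and of the decoding of expander codes \cite{ss}.

Put $\rho=n^{-2+\varepsilon}$ and $\eta=n^{-\varepsilon/3}$. A \emph{bin} is an interval $[m\rho,(m+1)\rho)$, $m\in\mathbb Z$, that meets $I$. A \emph{step function} is constant on each bin and zero elsewhere, and $\|f\|$ denotes its $L^2(\R)$ norm.

A \emph{box} is a product $B=U\times V$, where $U$ and $V$ are disjoint nonempty intersections of $\Omega$ with open balls of rational center and radius. We write $\E$, $\E_x$ and $\E_y$ for uniform averages over $B$, $U$ and $V$. We write $\langle\cdot\rangle$ for the average over index pairs $(i,j)$ with $(x_i,x_j)\in B$.

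A box is \emph{regular} if $P(\bar B)\cup P^\top(\bar B)\subset I^\circ$ and there is $M$ such that $P$ and $P^\top$ have densities at most $M$ whenever one variable is fixed and the other is uniform. It is \emph{transversal} if, in addition, $(P,P^\top)$ has a joint density at most $M$ on $B$. Assumption~\ref{as:2} supplies enough boxes:
\begin{itemize}
\item The first factors $U$ of the regular boxes cover $\Omega$. Indeed, given $x$, take a regular pair $(x,y)$ and move $y$ slightly so that both values lie in $I^\circ$. On a small box, each of $P$ and $P^\top$ has a directional derivative in each variable that is bounded below. Integrating along chords of the convex sets $U$ and $V$ bounds the densities.
\item For every $z\in I^\circ$ there is a transversal box on which the density of $P$ is bounded below near $z$. Indeed, $(P,P^\top)$ extends to a $C^1$ coordinate system near a transversal pair with $P=z$.
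\end{itemize}

The $n^2$ entries depend on only $n$ independent sites. The next lemma shows that they are nevertheless well distributed down to the scale $\rho$.

\begin{lem}[Equidistribution at Scale $\rho$]\label{lem:mix}
Fix a regular box. For large $n$, with probability at least $1-n^{-3}$, the following bounds hold for all step functions $f,g$, all $\xi,\zeta\in\{P,P^\top\}$ and all $b\in\R^n$:
\begin{align}
|\langle f(\xi)g(\zeta)\rangle-\E f(\xi)g(\zeta)|&\le\eta\|f\|\|g\|,\label{eq:m1}\\
\langle f(P)\,b_i\rangle^2&\le\langle b_i^2\rangle\big(\E_x(\E_yf(P))^2+\eta\|f\|^2\big),\label{eq:m2}\\
\langle f(P)\,b_j\rangle^2&\le\langle b_j^2\rangle\big(\E_y(\E_xf(P))^2+\eta\|f\|^2\big).\label{eq:m3}
\end{align}
\end{lem}

\begin{proof}
Condition on which sites fall in $U$ and in $V$. Outside an event of exponentially small probability, their numbers $r$ and $s$ are at least a constant times $n$. Rename these sites $x_1,\dots,x_r$ and $y_1,\dots,y_s$. They are independent and uniform on $U$ and $V$, respectively.

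Let $N=O(n^2)$ be the number of bins. Let $w(x,y)\in\R^{2N}$ be $\rho^{-1/2}$ times the concatenation of the indicator vectors of the bins containing $P(x,y)$ and $P(y,x)$. Then $f(P)+g(P^\top)=\theta\cdot w$ for a vector $\theta$ with $|\theta|^2=\|f\|^2+\|g\|^2$. The density bounds give
\begin{equation}\label{eq:second}
\|\E_yww^\top\|\le2M\qquad\text{for every }x\in U.
\end{equation}
Let $W(y)$ be the $r\times2N$ matrix with rows $r^{-1/2}w(x_i,y)^\top$. We always have $\|W(y)\|^2\le2/\rho\le2n^2$.

\emph{Truncation:} Call $y$ \emph{crowded} if some bin contains $50$ of the numbers $P(x_i,y)$, or $50$ of the numbers $P(y,x_i)$. Since $n\rho\le n^{-1/2}$, a fixed $y$ is crowded with probability at most $2N(nM\rho)^{50}\le n^{-20}$. By Fubini's theorem and Markov's inequality, outside an event of probability $n^{-10}$ for the $x_i$, the crowded points form a fraction at most $n^{-10}$ of $V$. Fix such $x_i$.

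Each of the two blocks of $W(y)$ has orthogonal columns. Hence $\|W(y)\|^2\le\Lambda:=100/(r\rho)$ when $y$ is not crowded. Define $W_0(y)=W(y)$ for such $y$, and $W_0(y)=0$ otherwise. With probability at least $1-n^{-9}$, we have $W_0(y_j)=W(y_j)$ for all $j$. Replacing $W$ by $W_0$ changes $\E_yW$ and $\E_yW^\top W$ by $O(n^{-8})$.

\emph{Averaging over the $y_j$:} The matrix $W_0$ has norm at most $\sqrt\Lambda$, and so its second moments are at most $\Lambda$. The matrix $W_0^\top W_0$ has norm at most $\Lambda$ and, by \eqref{eq:second}, second moment at most $2M\Lambda$. Since $\Lambda/s=O(n^{-\varepsilon})$, (F3) gives
\begin{equation}\label{eq:stage1}
\Big\|\frac1s\sum_jW(y_j)-\E_yW\Big\|+\Big\|\frac1s\sum_jW(y_j)^\top W(y_j)-\E_yW^\top W\Big\|=O\big(\sqrt{n^{-\varepsilon}\log n}\big)=o(\eta).
\end{equation}

\emph{Averaging over the $x_i$:} Put $\bar w(x)=\E_yw(x,y)$. The matrices $\E_yW^\top W$ and $(\E_yW)^\top(\E_yW)$ are the averages, over the $x_i$, of $\E_yww^\top$ and $\bar w\bar w^\top$. By \eqref{eq:second}, these summands have norm at most $2M$. By (F3), the two averages are within $O(\sqrt{\log n/n})=o(\eta)$ of $\E ww^\top$ and $\E_x\bar w\bar w^\top$, respectively.

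Together with \eqref{eq:stage1}, this gives $\|\langle ww^\top\rangle-\E ww^\top\|=o(\eta)$, which implies \eqref{eq:m1}. Now let $\theta$ represent $f(P)$. The squared norm of $s^{-1}\sum_jW(y_j)\theta$ is the mean square of the row averages of $f(P)$. Since $\|\E_yW\|^2\le2M$, it differs from $\E_x(\E_yf(P))^2$ by $o(\eta)\|f\|^2$. The Cauchy--Schwarz inequality gives \eqref{eq:m2}. Exchanging the two variables gives \eqref{eq:m3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Enumerate the regular boxes and the dyadic cubes. Let $\mathcal E_n$ be the event on which both of the following hold:
\begin{itemize}
\item The bounds \eqref{eq:m1}--\eqref{eq:m3} hold for each of the first $n$ boxes for which $n$ is large enough in Lemma~\ref{lem:mix}.
\item The empirical measure of each of the first $n$ cubes is within $n^{-1/4}$ of its expectation.
\end{itemize}
By Lemma~\ref{lem:mix} and Hoeffding's inequality, $\mathbb P(\mathcal E_n)\ge1-1/n$ for large $n$. Along any sequence of samples from $\mathcal E_n$ with $n\to\infty$, the empirical measures converge weakly to the uniform measure, and each fixed regular box eventually satisfies \eqref{eq:m1}--\eqref{eq:m3}.

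It suffices to find $K_0$ such that, on $\mathcal E_n$ for large $n$, every $\delta$-consistent $Q$ satisfies
\begin{equation}\label{eq:goal}
\min_{\lambda,\kappa\in\R}\|Q-\lambda P-\kappa\|_\infty\le K_0(\delta+\rho)\osc Q .
\end{equation}
Indeed, when $\delta+\rho$ is small, \eqref{eq:goal} implies $\osc Q\le2|\lambda|\osc P$. Comparing the largest and smallest entries of $P$, and using consistency, then gives $\lambda\ge0$. This yields the first bound in \eqref{eq:rate}, and applying $G$ yields the second.

\smallskip
\emph{Step 1: Rescaling a sequence of counterexamples.} Suppose that no such $K_0$ exists, and rename $\delta+\rho$ as $\delta$. Then along some sequence $n\to\infty$ there are samples in $\mathcal E_n$, numbers $\delta\ge\rho$, and $\delta$-consistent matrices $Q$ with $\osc Q=1$, for which the minimum $\Delta$ in \eqref{eq:goal} satisfies $\delta/\Delta\to0$. All limits below are taken along this sequence or a subsequence.

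Since $\Delta\le\frac12$, we have $\delta\to0$, and the minimizing $\lambda$ is bounded. Set
\[
R=(Q-\lambda P-\kappa)/\Delta,\qquad b_i=R_{i1}-R_{1i}.
\]
Then $\|R\|_\infty=1$, $|b_i|\le2$, and
\begin{equation}\label{eq:R}
R_{ij}-R_{ji}=b_i-b_j .
\end{equation}
Let $\ell=\lceil\delta/\rho\rceil+1$. If the bin of $P_{i'j'}$ lies exactly $\ell$ places above the bin of $P_{ij}$, then $\delta<P_{i'j'}-P_{ij}<4\delta$. Hence $Q_{ij}\le Q_{i'j'}$, and uniformly over such pairs of entries,
\begin{equation}\label{eq:mono}
R_{ij}\le R_{i'j'}+o(1).
\end{equation}

On each bin, let $k$ be the minimum and $e$ the oscillation of $R_{ij}$ over the entries $P_{ij}$ in that bin. Set $k=e=0$ on empty bins. Among bins whose positions are congruent modulo $\ell$, the values of $Q$ are ordered like the bins. The oscillations of $Q$ on all bins therefore sum to at most $\ell$. It follows that $\int e=O(\ell\rho/\Delta)=O(\delta/\Delta)$. Since $0\le e\le2$, we get $\|e\|\to0$. By \eqref{eq:R} and \eqref{eq:m1}, on every regular box,
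\begin{equation}\label{eq:approx}
\big\langle(k(P)-k(P^\top)-b_i+b_j)^2\big\rangle\le4(M+\eta)\|e\|^2\to0 .
\end{equation}

\smallskip
\emph{Step 2: Strong convergence.} Pass to a subsequence along which $k$ converges weakly in $L^2$ to a function $h$ supported in $I$, with $|h|\le1$. Let $\Pi$ denote averaging over bins. Then $\Pi h\to h$ in $L^2$. So the step functions $f=k-\Pi h$ tend weakly to zero, and $|f|\le2$.

On a transversal box, \eqref{eq:approx} gives
\[
\langle f(P)k(P)\rangle=\langle f(P)k(P^\top)\rangle+\langle f(P)b_i\rangle-\langle f(P)b_j\rangle+o(1).
\]
We claim that the three averages on the right tend to zero. Let $\pi$ be the bounded joint density of $(P,P^\top)$. For each $z'$ we have $\int f(z)\pi(z,z')\,dz\to0$. Dominated convergence and \eqref{eq:m1} settle the first average. Similarly, $\E_yf(P)\to0$ for each $x$ and $\E_xf(P)\to0$ for each $y$. Dominated convergence, \eqref{eq:m2} and \eqref{eq:m3} settle the other two.

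By \eqref{eq:m1}, it follows that $\E f(P)k(P)\to0$. We also have $\E f(P)\,(\Pi h)(P)\to0$, by weak convergence of $f$ and strong convergence of $\Pi h$. Subtracting gives $\E f(P)^2\to0$. Near any given point of $I^\circ$, the density of $P$ on a suitable transversal box is bounded below. Thus $f\to0$ in $L^2_{\rm loc}(I^\circ)$. Since $f$ is bounded, $k\to h$ in $L^2$.

\smallskip
\emph{Step 3: The limit is affine.} Along a further subsequence, the signed measures that put mass $b_i/n$ at $x_i$ converge weakly to a measure with a density $\bar b$, where $|\bar b|\le2$. For any continuous $h_0$ supported in $I$, the bound \eqref{eq:m1} applied to $k-\Pi h_0$ shows that, on a regular box,
\[
\limsup\,\langle(k(\xi)-h_0(\xi))^2\rangle\le M\|h-h_0\|^2,\qquad\xi\in\{P,P^\top\}.
\]
The right-hand side can be made arbitrarily small. We may therefore test \eqref{eq:approx} against continuous functions supported in the box and pass to the limit. This gives
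\begin{equation}\label{eq:limit}
h(P(x,y))-h(P(y,x))=\bar b(x)-\bar b(y)
\end{equation}
almost everywhere on every regular box.

We next show that $\bar b$ and $h$ have continuous representatives. Averaging \eqref{eq:limit} over $y$ expresses $\bar b(x)$ on $U$ as $\E_y[h(P)-h(P^\top)]$ plus a constant. Replacing $h$ by a continuous $h_0$ changes this expression by at most $2M\|h-h_0\|_{L^1}$, uniformly in $x$. So it is continuous, and since the sets $U$ cover $\Omega$, we may take $\bar b$ continuous on $\Omega$.

Near a transversal pair, use coordinates whose first two components are $P$ and $P^\top$. Fix all coordinates except the first at a typical value. Then \eqref{eq:limit} shows that $h$ agrees almost everywhere with a continuous function near the corresponding value of $P$. By (B1), we may take $h$ continuous on $I^\circ$. By density of the transversal pairs, \eqref{eq:limit} then holds at every pair whose two values lie in $I^\circ$.

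Finally, suppose $P(x,y)=z_+$. By (B3), $P(y,x)\in I^\circ$. The function $P$ is not constant on any convex neighborhood of $(x,y)$. So, as $z\uparrow z_+$, the value $z$ is attained at pairs tending to $(x,y)$. By \eqref{eq:limit}, $h(z)$ has a limit as $z\uparrow z_+$. The same argument applies at $z_-$. Thus $h$ extends continuously to $I$, and \eqref{eq:limit} holds on all of $\Omega^2$.

Lemma~\ref{lem:rigid} now gives $h(z)=\lambda'z+\kappa'$ on $I$. From here on, replace $R$ by $R-\lambda'P-\kappa'$ and redefine $b$ accordingly. Properties \eqref{eq:R} and \eqref{eq:mono} persist, and the minimality of $\Delta$ gives
\begin{equation}\label{eq:one}
\|R\|_\infty\ge1 .
\end{equation}
Call a bin \emph{$\tau$-bad} if it contains an entry $P_{ij}$ with $|R_{ij}|>\tau$. Since $k\to h$ and $e\to0$ in $L^2$, the total length of the $\tau$-bad bins tends to zero for each fixed $\tau>0$.

\smallskip
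\emph{Step 4: Eliminating the bad bins.} We prove the following statement by induction on $m\ge0$.
\begin{itemize}
\item[$(\mathrm H_m)$] For every $\tau>0$ and every compact $J\subset I^\circ$, the $\tau$-bad bins that meet $J$ have total length $o(\eta^m)$.
\end{itemize}
Step 3 gives $(\mathrm H_0)$. Assume $(\mathrm H_m)$, and fix $\tau>0$ and $z\in I^\circ$. Take a transversal box $B$ on which $P$ has density at least $c_0>0$ throughout an open interval $J'\ni z$. Let $S$ be the union of the $\tau$-bad bins that meet $P(\bar B)\cup P^\top(\bar B)$. Its length satisfies $|S|=o(\eta^m)$.

Call a pair $(i,j)$ in the box \emph{spoiled} if $P_{ij}\in S$ or $P_{ji}\in S$. By \eqref{eq:R}, an unspoiled pair has $|b_i-b_j|\le2\tau$. Call a row or column of the box \emph{heavy} if more than a quarter of its pairs are spoiled, and \emph{light} otherwise. By \eqref{eq:m1} and Markov's inequality, the fractions of heavy rows and of heavy columns are at most $\vartheta:=8(M+\eta)|S|$, which tends to zero.

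Let row $i$ and column $j$ be light. For large $n$ there is a light column $j'$ with $(i,j')$ unspoiled. There is also a row $i'$ with both $(i',j')$ and $(i',j)$ unspoiled. Hence $|b_i-b_j|\le6\tau$. If moreover $P_{ji}\notin S$, then \eqref{eq:R} gives $|R_{ij}|\le7\tau$.

Let $S'$ be the union of the bins inside $J'$ that contain no entry with $|R_{ij}|\le7\tau$. By the previous paragraph, every pair in the box with $P_{ij}\in S'$ has $P_{ji}\in S$, or lies in a heavy row, or lies in a heavy column. Apply \eqref{eq:m1}--\eqref{eq:m3} to the indicators of $S'$, of $S$, and of the heavy rows and columns. This gives
\[
(c_0-\eta)|S'|\le M|S||S'|+\eta\sqrt{|S||S'|}+2\sqrt{\vartheta}\,\sqrt{M^2|S'|^2+\eta|S'|}.
\]
The contributions $M|S||S'|$ and $2M\sqrt\vartheta\,|S'|$ can be absorbed into the left-hand side. What remains is $|S'|=O(\sqrt{\eta|S||S'|})$. Therefore
\[
|S'|=O(\eta|S|)=o(\eta^{m+1}).
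\]

Let $J''\subset J'$ be a compact neighborhood of $z$, and consider a bin that meets $J''$. For large $n$, the bins $\ell$ places above and below it lie inside $J'$. If neither belongs to $S'$, then each contains an entry with $|R_{ij}|\le7\tau$. By \eqref{eq:mono}, the middle bin is then not $8\tau$-bad. So the $8\tau$-bad bins that meet $J''$ have total length at most $2|S'|$. Since $\tau$ and $z$ were arbitrary, a finite covering of $J$ proves $(\mathrm H_{m+1})$.

Now fix $m\ge6/\varepsilon$. Then $\eta^m<\rho$, which is the length of a single bin. So for large $n$ no $\tau$-bad bin meets $J$, and
\begin{equation}\label{eq:bulk}
\max\{|R_{ij}|:\ P_{ij}\in J\}\to0\qquad\text{for every compact }J\subset I^\circ .
\end{equation}

\smallskip
\emph{Step 5: The extreme entries.} On each regular box $U\times V$, \eqref{eq:R} and \eqref{eq:bulk} give $b_i-b_j\to0$ uniformly. Hence the oscillation of $b$ over the sites in $U$ tends to zero. Finitely many such sets $U$ cover the connected set $\Omega$, and any two that overlap eventually share a site. Thus $\max_{i,j}|b_i-b_j|\to0$.

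By (B3) and compactness, there is a compact $J\subset I^\circ$ that contains at least one of $P(x,y)$ and $P(y,x)$ for every $(x,y)$. So \eqref{eq:R} and \eqref{eq:bulk} give $\|R\|_\infty\to0$. This contradicts \eqref{eq:one} and proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For symmetric costs in dimension at least two, the regularizer in IOT can be inferred from the data. One nondegenerate plan determines it together with the cost, and the recovery is Lipschitz stable at generic plans. A linear program built on ranks achieves the optimal exponent in the number of sites.

Several questions remain. First, the constant in Theorem~\ref{thm:rate} comes from a compactness argument. We do not know how it grows as $\mu$ approaches $\nu$, nor whether $n^\varepsilon$ can be replaced by a power of $\log n$. Second, our quantitative results concern positive plans sampled from a fixed smooth density. For sparse plans, and for costs such as $|x-y|$ that are singular on the diagonal, we have proved uniqueness but no rate.

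\appendix
\section{Proof of Lemma~\ref{lem:kkt}}
\begin{proof}
(a) Form a bipartite graph on two copies of $\Omega$, with an edge $(x,y)$ whenever $p(x,y)>0$. Consider a cycle with edges $(x_i,y_i)$ and $(x_{i+1},y_i)$ for $1\le i\le m$, where $x_{m+1}=x_1$. Let $\chi_x$ be the uniform probability density on the part of $\Omega$ within distance $r$ of $x$. The function
\[
q=\sum_i(\chi_{x_i}-\chi_{x_{i+1}})\otimes\chi_{y_i}
\]
has zero marginals. For small $r$ it is supported in a compact subset of $\{p>0\}$, so $p+tq$ is feasible for small $|t|$. Differentiating at $t=0$ gives $\iint(c+\phi'(p))q=0$.

Letting $r\to0$ shows that the alternating sum of $c+\phi'(p)$ around every cycle vanishes. Summing along paths from a base point therefore defines $u$ and $v$ with $c+\phi'(p)=u\oplus v$ on all edges. For $x'$ near $x$ we have $u(x')=c(x',x)+\phi'(p(x',x))-v(x)$, so $u$ is continuous. The same argument applies to $v$.

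(b) If $q\ge0$ has the same marginals as $p$, convexity gives
\[
\iint\big(cq+\phi(q)-cp-\phi(p)\big)\ge\iint(u\oplus v)(q-p)=0 .
\]
For matrices, replace the integrals by sums and the functions $\chi_x$ by unit vectors.
\end{proof}

\end{document}
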